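# The Cost of a Fixed Behavior Policy in Multitask Transfer for Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** In multitask reinforcement learning (RL) under low-rank Markov decision processes (MDPs), guarantees for a downstream offline task assume a behavior policy that covers that task. We ask whether such a policy can be built from the upstream models alone. We use the relatedness condition of Cheng et al. (2022), under which the target kernel is close to an unknown convex combination of $T$ source kernels. For horizon $H$, rank $d$ and $K$ actions, we show that the optimal number of non-adaptively collected target episodes is
$$\exp\Big(\widetilde\Theta\big(\min\{T,\ H,\ \sqrt{H\min\{d,\log K\}}\}\big)\Big).$$
In particular, when $d,K,T$ are polynomial in $H$ and $T\ge\sqrt H$, the cost is $\exp(\widetilde\Theta(\sqrt H))$, in place of the usual $\exp(\Omega(H))$ for passive data collection. The upper bound uses a new behavior policy, SCOUT. It needs no reachability condition and tolerates inverse-polynomial upstream error. We also show that the square-root exponent is lost if the weights vary with the step, if they may be negative, or if the rank is unrestricted.

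## 1 Introduction

Multitask representation learning divides RL into an upstream phase on source tasks and a downstream phase on a new target task. Cheng et al. (2022) analyze both phases for low-rank MDPs. Their algorithm REFUEL returns a shared representation and a model of each source. They relate the target to the sources by requiring its kernel to be close to a nonnegative combination of the source kernels. With online access, the target can then be learned from polynomially many episodes. Their offline rate needs one further assumption: the behavior policy must have good feature coverage in the target.

That behavior policy has to be chosen before any target data exist. Exploring each source well is not enough, because a combination of kernels redraws its source at every step and can produce trajectories that no single source produces. Two elementary constructions are available. Random actions cost $\exp(\widetilde O(H))$ episodes, and guessing the weights on a grid costs $\exp(\widetilde O(T))$. This leaves two questions:

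- Can the upstream models yield one behavior policy that covers every admissible target at a cost subexponential in both $H$ and $T$?
- What is the optimal cost, and which assumptions determine it?

**Main contributions:** Let $b=\min\{d,\log_2K\}$ and $\Gamma=\min\{T,H,\sqrt{bH}\}$.

- We construct a policy from the sources alone. In every admissible target, it visits every non-negligibly reachable set with probability $\exp(-\widetilde O(\Gamma))$ (Theorem 4.1).
- We show that $\exp(\widetilde O(\Gamma))$ offline episodes suffice to plan near-optimally for all rewards (Theorem 5.1). Conversely, $\exp(\Omega(\Gamma))$ are needed even for one known reward (Theorem 5.2). The exponents match in $T,H,d$ and $K$, up to logarithmic factors.
- We show that step-dependent weights or unrestricted rank raise the exponent to $\Omega(H)$. Signed weights of $\ell_1$ norm at most $2$ raise it to $\Omega(H^{2/3})$ (Proposition 5.3).

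**Notations:** We write $[n]=\{1,\dots,n\}$, $\triangle_T$ for the simplex on $[T]$, and $\mathrm{TV}$ for total variation distance. For accuracy $\epsilon\in(0,1/2]$, let $\iota=\ln(2dHT/\epsilon)$. The symbols $\widetilde O$ and $\widetilde\Theta$ hide powers of $\iota$, but not of $\log K$.

## 2 Related work

**Transfer in low-rank MDPs:** Agarwal et al. (2023) allow combination weights that depend on the step and the next state, and they explore the target online. Ishfaq et al. (2024) learn the representation from given offline data. Online learning of linear combinations of known kernels was studied by Modi et al. (2020) and Ayoub et al. (2020). These works do not design target data in advance.

**Non-adaptive exploration:** Xiao et al. (2022) show that passive data collection has a cost exponential in the smaller of the horizon and the number of states. Huang et al. (2022) show that linear MDPs need nearly $H$ batches if the sample size is polynomial. Barnea et al. (2026) prove an $\Omega(K^{H/R}/R)$ lower bound on the batch size with $R$ batches. Our hard instance is a diluted version of the combination lock used in this line of work. To our knowledge, no upper bound better than $\exp(\widetilde O(\min\{T,H\}))$ was known for our problem.

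**Exploration from prior information:** The closest positive result is by Wagenmaker et al. (2024), who transfer exploratory policies from one simulator that is uniformly close to the target. Our target may be far from every source. Zhang and Zanette (2023) design a non-adaptive policy from earlier data on the same MDP.

**Borrowed tools:** Our model corrections use the update of Cesa-Bianchi et al. (2007). We count them by the entropy argument familiar from private multiplicative weights (Hardt and Rothblum, 2010). We also use barycentric spanners (Awerbuch and Kleinberg, 2008), a dominating measure as in coverability arguments (Xie et al., 2023), and the trace argument of Russo and Van Roy (2016).

## 3 Problem formulation

### 3.1 Episodic MDP

The state space $\mathcal S$ is finite, and its size enters none of our bounds. There are $K\ge2$ actions and a fixed initial state $s_1$. A kernel is $P=(P_h)_{h\in[H]}$. Rewards are nonnegative and sum to at most $1$ along every trajectory. Policies may be randomized and may depend on the history of the current episode.

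### 3.2 Sources, target and coverage

We are given $T$ source kernels
$$P^t_h(s'|s,a)=\langle\phi_h(s,a),\mu^t_h(s')\rangle,\qquad \phi_h(s,a)\in\mathbb R^d,\quad\|\phi_h(s,a)\|_2\le1 .$$
For $c\in\triangle_T$, the *mixture* $P^c$ is $\sum_tc_tP^t$.

**Assumption 3.1.** The target $P^*$ satisfies $\mathrm{TV}(P^*_h(\cdot|s,a),P^c_h(\cdot|s,a))\le\xi$ for all $h,s,a$, for some unknown $c\in\triangle_T$.

Under Assumptions 5.1–5.4 of Cheng et al. (2022), the proof of their Lemma 5.6 places the target within their error $\xi_{\rm down}$ of a nonnegative combination of REFUEL's output models. Comparing total masses shows that the weights sum to $1\pm O(\xi_{\rm down})$. Those models therefore satisfy Assumption 3.1 with $\xi=O(\xi_{\rm down})$.

**Definition 3.2.** A policy $\rho$ is a *$(C,\epsilon)$-cover* of $P^*$ if, for every $h\in[H]$ and $U\subseteq\mathcal S$,
$$\max_\pi \mathbb P^{P^*,\pi}(s_h\in U)\ge\epsilon\quad\Longrightarrow\quad \mathbb P^{P^*,\rho}(s_h\in U)\ge1/C .$$

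A learner is *non-adaptive* if it fixes the policies of all its episodes before seeing target data. A *probe* at state $s$ and step $h$ is a uniformly random action from a barycentric spanner (Lemma D.1) of $\{\phi_h(s,a)\}_a$.

## 4 Upstream design of the behavior policy

### 4.1 Algorithm design

SCOUT (**S**ource-only **CO**verage of **U**nknown **T**argets) handles the main case $\Gamma=\sqrt{bH}$. It splits the episode into windows of length at most $w$. It guesses $\widetilde O(bw)$ bits about the target once, and then pays a factor $\exp(\widetilde O(1))$ per window. Balancing $bw$ against $H/w$ gives the exponent.

A *point* is a pair $z=(j,s)$ of a step and a state. We write $P(G|z,a)$ for the probability that the next point lies in $G$, and $Pf(z,a)$ for the mean of $f$ at the next point. Define
$$\sigma(1,s)=\mathbf 1\{s=s_1\},\qquad \sigma(j+1,s')=\max_{t,s,a}P^t_j(s'|s,a).$$
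At each step, $\sigma$ has total mass between $1$ and $D=dT$. Let $\bar\sigma_j$ be its normalization at step $j$.

At a point $z$, SCOUT uses only a set $\mathcal A(z)$ of at most $K'=\min\{K,(12dH/\epsilon)^d\}$ actions. Every action has a representative in $\mathcal A(z)$ whose next-state law is within $\epsilon/(4H)$ under all mixtures. Lemma D.2 proves this fact and the mass bound.

The parameters are
$$w=\lceil\sqrt{H/b}\,\rceil,\quad \alpha=\frac1{200w},\quad\beta=\frac{\epsilon}{16HD},\quad\tau=\frac\beta{64w},\quad\nu=\frac{\tau^2}{4T},$$
$$q=\Big\lceil\log_{3/2}\frac2\beta\Big\rceil,\quad\delta_0=\frac{\epsilon}{32HD^2(q+1)},\quad m=\Big\lceil24w\ln\frac e{\delta_0}\Big\rceil,\quad M=\Big\lceil\frac{2\ln T}\alpha\Big\rceil .$$

**Routes.** Given a final step $h$, fix $1=h_0<\dots<h_n=h$ with gaps at most $w$ and $n\le\lceil H/w\rceil$. Window $l$ consists of the points at steps $h_{l-1},\dots,h_l-1$. A *route* in this window is a tuple $(y,t_0,\dots,t_q)$, where the destination $y$ is a point at step $h_l$ and each $t_r\in[T]$. A random route has $y\sim\bar\sigma_{h_l}$ and independent uniform indices $t_r$.

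SCOUT holds weight vectors $\hat c_0,\dots,\hat c_q$ and *pools* $\mathcal T_1,\dots,\mathcal T_q\subseteq[T]$, shared by all routes. Each route defines nested subsets $G_0\subseteq B_0\subseteq G_1\subseteq\dots\subseteq B_q$ of its window:

- $G_0$ contains the points $z$ at step $h_l-1$ with $P^{t_0}(y|z,a)\ge\tau\sigma(y)$ for some $a$.
- $W_r(z)$ is the maximal probability of hitting $G_r$ from $z$ in the model $P^{\hat c_r}$. It equals $1$ on $G_r$ and $0$ at step $h_l$. Let $\pi_r$ be an optimal Markov policy, and set $B_r=\{W_r\ge1/5\}$.
- $G_{r+1}$ contains $B_r$ and all points $z$ of the window with $P^t(B_r|z,a)\ge\tau$ for some $a$ and some $t\in\mathcal T_{r+1}\cup\{t_{r+1}\}$.

An action $a$ as in the first or third item is called a *witness* at $z$.

**Random corrections.** To correct $\hat c_r$, draw a uniform window, a random route in it, and a uniform step $j$ of that window. Then draw $z\sim\bar\sigma_j$, a uniform $a\in\mathcal A(z)$ and a uniform sign. Compute $W_r$ from the current $\hat c_r$, put $g=W_r-P^{\hat c_r}W_r(z,a)$, and update
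$$\hat c_{r,t}\leftarrow\hat c_{r,t}\big(1\pm\tfrac12P^tg(z,a)\big).\tag{1}$$
The weights stay in $\triangle_T$ because $|g|\le1$ and $P^{\hat c_r}g(z,a)=0$.

> **Algorithm 1: SCOUT (one episode)**
>
> 1. Draw $h\in[H]$ uniformly and form the windows. If $h=1$, act arbitrarily.
> 2. For $r=0,\dots,q$: if $r\ge1$, form $\mathcal T_r$ from $m$ independent uniform sources. Initialize $\hat c_r$ to be uniform. Apply a number of random corrections drawn uniformly from $\{0,\dots,M\}$.
> 3. At the start of each window, draw a fresh random route. For $r=q,\dots,0$: follow $\pi_r$ until the current point lies in $G_r$. Then, if $r=0$ or the point is outside $B_{r-1}$, play a witness. Abandon the route when the window ends.
> 4. Act arbitrarily from step $h$ on.

### 4.2 Theoretical results on coverage

**Theorem 4.1.** For any sources and $\epsilon\in(0,1/2]$, there are a policy $\rho$ and a tolerance $\xi_0\ge(\epsilon/(2dHT))^{O(1)}$ with the following property. The policy $\rho$ is a $(C,\epsilon)$-cover of every target that satisfies Assumption 3.1 with $\xi\le\xi_0$, where
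$$\ln C=O(\Gamma\iota^4).$$

The policy depends only on the sources and $\epsilon$. The tolerance $\xi_0$ is inverse-polynomial even when $C$ is superpolynomial, so polynomially accurate source models suffice.

The proof is in Appendix A. **Step 1** shows that $\widetilde O(w)$ well-chosen corrections make the model reliable for events of constant probability. This accuracy misses rare transitions, and $\widetilde O(w)$ corrections cannot list them all. **Step 2** handles them with the pools: each level increases the true probability of hitting $G_r$ by a factor $3/2$, and one pool serves almost all pairs of endpoints in all windows. **Step 3** uses low rank to turn random destinations into visits to an unknown set.

Let $\rho^+$ draw a uniform step, follow $\rho$ until that step, and then probe. This policy supplies the feature coverage required by Assumption 5.7 of Cheng et al. (2022).

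**Corollary 4.2.** In the setting of Theorem 4.1, suppose some policy has $\lambda_{\min}(\mathbb E[\phi_h\phi_h^\top])\ge2\epsilon$ in the target. Then $\rho^+$ has $\lambda_{\min}(\mathbb E[\phi_h\phi_h^\top])\ge\epsilon/(d^3HC)$.

## 5 Downstream offline RL

### 5.1 Algorithm for downstream offline RL

Let $\epsilon'=\epsilon/(6H)$ and $\chi=\epsilon'/d$. Let $\mathcal N\subset\triangle_T$ be the grid with denominator $\lceil8T/\chi\rceil$, and let $n_0=\lceil8\chi^{-2}\ln(3H|\mathcal N|/\delta)\rceil$. The algorithm compares two models only where they disagree, so weak coverage does not amplify the misspecification.

> **Algorithm 2: Offline elimination**
>
> 1. Take $\rho$ and $C$ from Theorem 4.1 at accuracy $\epsilon'$. Collect $N=\lceil2dHCn_0\rceil$ independent episodes with $\rho^+$.
> 2. For each $h$ and each ordered pair $c',c''\in\mathcal N$, take the first $n_0$ episodes in which $P_h^{c'}$ and $P_h^{c''}$ differ by more than $\chi$ in TV at $(s_h,a_h)$. Skip the test if there are fewer.
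> 3. In each such episode, let $E=\{s':P_h^{c'}(s'|s_h,a_h)>P_h^{c''}(s'|s_h,a_h)\}$. Reject $c'$ if the average of $P_h^{c'}(E|s_h,a_h)-\mathbf 1\{s_{h+1}\in E\}$ exceeds $\chi/2$.
> 4. Output $P^{\hat c}$ for any $\hat c$ that was never rejected.

### 5.2 Sample complexity for downstream offline RL

**Theorem 5.1.** There is a tolerance $\xi_0\ge(\epsilon/(2dHT))^{O(1)}$ such that the following holds under Assumption 3.1 with $\xi\le\xi_0$. Algorithm 2 uses $N\le\exp(O(\Gamma\iota^4))\ln(2/\delta)$ episodes. With probability at least $1-\delta$, simultaneously for all rewards, every optimal policy of $P^{\hat c}$ is $\epsilon$-optimal in $P^*$.

For the converse, call a learner *successful* if it returns a $1/4$-optimal policy with probability at least $3/4$ on every admissible target.

**Theorem 5.2.** Let $d\ge3$, $K\ge2$, $T\ge4$, $H\ge5$ and $\xi=0$. There are two-state sources and a known reward for which every successful non-adaptive learner needs $N\ge\frac14\exp(\Omega(\Gamma))$ episodes. Moreover, any policy that is a $(C,\epsilon)$-cover of all their mixtures has $\ln C=\Omega(\Gamma)$.

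The next result shows that each structural assumption is needed for the exponent $\sqrt H$.

**Proposition 5.3.** Let $K=2$ and $H\ge9$. In each setting below, there is an instance with $T\le H$ on which a successful non-adaptive learner needs $\frac14\exp(\Omega(\Gamma'))$ episodes.

1. The convex weights may depend on the step, and $d=3$. Here $\Gamma'=H$.
2. The rank is unrestricted. Here $\Gamma'=H$.
3. The weights may be signed, with $\sum_tc_t=1$ and $\sum_t|c_t|\le2$, and $d=3$. Here $\Gamma'=H^{2/3}$.

The first case is the classical combination lock. It shows that a known shared representation alone does not give subexponential cost.

## 6 Conclusion

Upstream models can supply the coverage that downstream offline RL assumes, at an optimal cost of $\exp(\widetilde\Theta(\Gamma))$. With polynomial parameters and many sources, this cost lies strictly between the polynomial cost of online transfer and the exponential cost of random exploration. Our bounds leave a factor $\iota^4$ in the exponent, and we make no claim of computational efficiency. For signed weights we prove only a lower bound, and we do not know whether $H^{2/3}$ is attainable.

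# Supplementary Materials

## A Proof of Theorem 4.1

**Proof overview:** Sections A.1–A.3 carry out the three steps for SCOUT, and Section A.4 combines them. Section A.5 treats the cases $\Gamma=T$ and $\Gamma=H$.

Fix the target and its weights $c$, and write $P=P^c$. Fix a step $h$ and a set $U$ reachable at step $h$ with probability at least $\epsilon$ in $P^*$. The case $h=1$ is trivial, so assume $h\ge2$.

Through Section A.4, set $\xi_0=\nu^2\beta^2/(dD)$, condition on SCOUT drawing $h$, and restrict all actions to the sets $\mathcal A(z)$. By Lemmas D.2 and D.3, some deterministic Markov policy $\pi^*$ with these actions reaches $U$ with $P$-probability at least $\epsilon/2$.

We use two observations repeatedly. First, from any point and under any policy, the $P$-probability of visiting a later point $z$ is at most $\sigma(z)$. Second, call a source $t$ *heavy* if $c_t\ge\tau/T$. The other sources have total weight at most $\tau$, so for any $u_t\in[0,1]$,
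$$\sum_tc_tu_t\le2\tau+\sum_{t\text{ heavy}}c_t\mathbf 1\{u_t\ge\tau\}.\tag{2}$$

Let $\lambda$ be the law of the pair $(x,y)$ obtained by drawing a uniform window $l$ and then independent points $x\sim\bar\sigma_{h_{l-1}}$ and $y\sim\bar\sigma_{h_l}$. All pairs below lie in the support of $\lambda$.

### A.1 Step 1: Accuracy for events of constant probability

Fix a route and a level $r$. A point $z\notin G_r$ of the window is *bad* if, for some action $a$, the function $g=W_r-P^{\hat c_r}W_r(z,a)$ satisfies
$$|Pg(z,a)|>\tfrac12P(g^2)(z,a)+\alpha.\tag{3}$$

**Lemma A.1.** Let $\mathcal E$ contain all bad points, with $\sigma(\mathcal E)\le\nu$. Let $z\notin\mathcal E$ be a point of the window. Under $P$, starting from $z$:

(a) If $z\in B_r$, then $\pi_r$ hits $G_r$ without visiting $\mathcal E$ with probability at least $1/40$.

(b) If $z\notin B_r$, then every policy hits $G_r$ with probability at most $1/2$.

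*Proof.* Consider a point outside $G_r\cup\mathcal E$ and an action there. Put $v=P^{\hat c_r}W_r\in[0,1]$. Since (3) fails,
$$P(W_r^2)=v^2+2vPg+P(g^2)\ge v^2-2\alpha .$$
In the same way, $P((1-W_r)^2)\ge(1-v)^2-2\alpha$. The number $v$ is at most the current value of $W_r$, with equality for the action of $\pi_r$.

Stop at the first visit to $G_r\cup\mathcal E$, or at step $h_l$. This takes at most $w$ transitions, and the stopping point lies in $\mathcal E$ with probability at most $\nu$.

Summing the first inequality along the trajectory shows that the probability in (a) is at least $1/25-2\alpha w-\nu\ge1/40$. Summing the second shows that, in case (b), every policy misses $G_r$ with probability at least $16/25-2\alpha w-\nu\ge1/2$. ∎

Call $(x,y)$ *$r$-clean* if, for every route with destination $y$, the level-$r$ bad set excludes $x$ and has $\sigma$-mass at most $\nu/(q+1)$. Put
$$\zeta=\frac{\delta_0\nu}{2wD(q+1)T^{q+1}},\qquad p_{\rm cor}=\frac{(\zeta/(2K'))^M}{M+1}.$$

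**Lemma A.2.** Condition on all draws made before the corrections of $\hat c_r$. With probability at least $p_{\rm cor}$, the pairs that are not $r$-clean have $\lambda$-measure at most $\delta_0$.

*Proof.* Call $\hat c_r$ *accurate* if the point drawn in a random correction is bad for the drawn route with probability at most $\zeta$.

Suppose $\hat c_r$ is not accurate. With probability at least $\zeta/(2K')$, the next correction draws a point and action satisfying (3), together with the sign of $Pg$. We have $\ln(1+u)\ge u-u^2$ for $|u|\le1/2$, and $(P^tg)^2\le P^t(g^2)$. Hence such a correction decreases $\mathrm{KL}(c\|\hat c_r)$ by
$$\sum_tc_t\ln\big(1\pm\tfrac12P^tg\big)\ge\tfrac12|Pg|-\tfrac14P(g^2)>\alpha/2 .$$

The divergence is initially at most $\ln T$. So, with probability at least $(\zeta/(2K'))^M$, the sequence of corrections reaches an accurate vector within $M$ steps. The independently drawn number of corrections equals the first such time with probability $1/(M+1)$.

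Now let $\hat c_r$ be accurate. For a uniform window and a random route, the sum over the window's steps of the $\bar\sigma_j$-mass of bad points has mean at most $w\zeta$. Thus $x$ is bad with probability at most $w\zeta$. By Markov's inequality, the bad set has $\sigma$-mass above $\nu/(q+1)$ with probability at most $w\zeta D(q+1)/\nu$.

Each destination has $T^{q+1}$ equally likely routes. The pairs that are not $r$-clean therefore have measure at most $2T^{q+1}w\zeta D(q+1)/\nu=\delta_0$. ∎

### A.2 Step 2: Pools amplify rare events

For a pair $(x,y)$ and indices $t_0,\dots,t_r$, let $p_r$ be the maximal $P$-probability of hitting $G_r$ from $x$.

**Lemma A.3.** Fix all draws through $\hat c_r$, an $r$-clean pair $(x,y)$, and indices $t_0,\dots,t_r$ with $p_r\ge\beta/2$. Form $\mathcal T_{r+1}$ from $m$ independent draws from $c$ conditioned on the heavy sources. With probability at least $1-\delta_0$, some heavy $t_{r+1}$ gives $p_{r+1}\ge\min\{1,\frac32p_r\}$.

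*Proof.* Write $p=p_r$ and $B=B_r$. If $x\in B$, then $p_{r+1}=1$, so assume $x\notin B$. Let $(z_j,a_j)$ be the trajectory from $x$, under $P$, of a policy attaining $p$. Sums over $j$ range over the window.

For $\mathcal T\subseteq[T]$, let $L(\mathcal T)$ be the set of points $z$ in the window with $P^t(B|z,a)\ge\tau$ for some $a$ and some $t\in\mathcal T$. Let $p(\mathcal T)$ be the maximal probability of hitting $B\cup L(\mathcal T)$ from $x$. Define
$$\Phi(\mathcal T)=\sum_j\mathbb P(z_j\in L(\mathcal T))\le w\,p(\mathcal T).$$
Both $\Phi$ and $p(\cdot)$ increase with $\mathcal T$.

Suppose $p(\mathcal T)\le\frac32p$. A trajectory that hits $G_r$ has a first visit to $B\cup L(\mathcal T)$, and there are three cases.

- The visit is at a bad point. This has probability at most $\nu$.
- The visit is at a point outside $B$ that is not bad. By Lemma A.1(b), the conditional probability of then hitting $G_r$ is at most $1/2$.
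- The visit is in $B$. Then the preceding point lies outside $L(\mathcal T)$.

Combining the cases and applying (2),
$$\begin{aligned}p&\le\nu+\tfrac12p(\mathcal T)+\sum_j\mathbb E\big[\mathbf 1\{z_j\notin L(\mathcal T)\}P(B|z_j,a_j)\big]\\&\le\nu+\tfrac34p+2w\tau+\sum_{t\text{ heavy}}c_t\big(\Phi(\mathcal T\cup\{t\})-\Phi(\mathcal T)\big).\end{aligned}$$
We have $\nu+2w\tau\le\beta/16\le p/8$. Hence, while $p(\mathcal T)\le\frac32p$, one more draw increases $\Phi$ by at least $p/8$ in expectation.

If a heavy $t$ has $p(\{t\})>\frac32p$, choose $t_{r+1}=t$ and we are done. Otherwise every increment is at most $\Phi(\{t\})\le\frac32wp$. Let $X_i\in[0,1]$ be the $i$-th increment divided by $\frac32wp$. While $p(\mathcal T)\le\frac32p$, its conditional mean is at least $1/(12w)$. The conditional mean of $e^{-X_i}$ is then at most $1-1/(24w)$.

Let $F$ be the event that $p(\mathcal T_{r+1})\le\frac32p$. On $F$, this condition holds at every draw, and $\sum_iX_i\le1$. Therefore
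$$\mathbb P(F)\le e\,\mathbb E\big[e^{-\sum_iX_i}\mathbf 1_F\big]\le e^{1-m/(24w)}\le\delta_0 .$$
Outside $F$, any heavy $t_{r+1}$ works. ∎

Call $(x,y)$ a *link* if some policy started at $x$ visits $y$ with $P$-probability at least $\beta\sigma(y)$. A link is *served* if it is $r$-clean for every $r$ and some heavy $t_0,\dots,t_q$ give $x\in B_q$.

**Proposition A.4.** With probability at least $(T^{-m}p_{\rm cor})^{q+1}$ over line 2 of SCOUT, all pooled sources are heavy and the unserved links have $\lambda$-measure at most $2(q+1)\delta_0$.

*Proof.* Take a link and a policy as in its definition. Apply (2) at step $h_l-1$ with $u_t=P^t(y|z,a)/\sigma(y)$, and take expectations. This shows that some heavy $t_0$ has $p_0\ge\beta-2\tau\ge\beta/2$.

We now follow the draws in order. For every link not yet discarded, we maintain heavy indices such that
$$p_r\ge\min\{1,(3/2)^r\beta/2\}.$$
When $\hat c_r$ is drawn, discard the links that are not $r$-clean. By Lemma A.2, with conditional probability at least $p_{\rm cor}$ these have measure at most $\delta_0$.

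For $r<q$, average Lemma A.3 over the remaining links. This gives an $m$-tuple of heavy sources that extends the invariant to level $r+1$ outside a set of measure $\delta_0$. SCOUT draws that tuple with probability $T^{-m}$, and we discard the exceptional set.

At the end, every remaining link has $p_q=1$. It is $q$-clean, so Lemma A.1(b) forces $x\in B_q$. ∎

### A.3 Step 3: Reaching an unknown set

From here on, condition on an outcome of line 2 as in Proposition A.4. Put $p_{\rm rt}=(\nu/(50T))^{q+1}$.

**Lemma A.5.** Let $x$ be a point at step $h_{l-1}$. Let $Y$ be a set of points at step $h_l$ with $\sigma(Y)\ge\beta$, such that $(x,y)$ is a served link for all $y\in Y$. In $P^*$, SCOUT moves from $x$ into $Y$ with probability at least $\xi_0p_{\rm rt}$.

*Proof.* For each $y\in Y$, fix heavy indices that serve $(x,y)$. Let $\mathcal E$ be the union of that route's bad sets over all levels. Then $\sigma(\mathcal E)\le\nu$ and $x\in B_q\setminus\mathcal E$.

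By Lemmas A.1(a) and D.3, the policy $\pi_r$ moves from $B_r\setminus\mathcal E$ to $G_r\setminus\mathcal E$ with $P^*$-probability at least $1/40-w\xi\ge1/50$. For $r\ge1$, a witness comes from a heavy source. It therefore enters $B_{r-1}\setminus\mathcal E$ with probability at least $\tau^2/T-\nu-\xi\ge\nu$.

Thus, given the destination $y$, with probability at least $p_{\rm rt}$ SCOUT draws the fixed indices and plays a witness at a point of $G_0$. Let $\mathbb E_y$ denote expectation over that final point and witness $(z,a)$, conditional on this event.

For $y,y'\in Y$, define $F(y,y')=\mathbb E_y[P(y'|z,a)]/\sigma(y')$. This matrix has rank at most $d$ and entries in $[0,1]$. Its diagonal entries are at least $\tau^2/T=4\nu$.

Apply $\operatorname{tr}(X)^2\le\operatorname{rank}(X)\|X\|_{\rm F}^2$ to $X(y,y')=\sqrt{\sigma(y)\sigma(y')}\,F(y,y')$. Since $F(y,y')^2\le F(y,y')$,
$$(4\nu\beta)^2\le d\sum_{y,y'\in Y}\sigma(y)\sigma(y')F(y,y')=d\sum_{y\in Y}\sigma(y)\,\mathbb E_y[P(Y|z,a)].$$
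SCOUT draws $y$ with probability at least $\sigma(y)/D$. The probability of entering $Y$ is therefore at least
$$\frac{p_{\rm rt}}D\sum_{y\in Y}\sigma(y)\,\mathbb E_y[P^*(Y|z,a)]\ge p_{\rm rt}\Big(\frac{16\nu^2\beta^2}{dD}-\xi\Big)\ge\xi_0p_{\rm rt}.\qquad∎$$

### A.4 Coverage characterization

Set $Z_n=\{h\}\times U$. Going backward, let $Z_{l-1}$ contain the points $x$ at step $h_{l-1}$ for which
$$\sigma\big(\{y\in Z_l:(x,y)\text{ is a served link}\}\big)\ge\beta .$$
We claim that $(1,s_1)\in Z_0$. Let $x_l$ be the point at step $h_l$ under $(P,\pi^*)$. Splitting into non-links, served links and unserved links gives
$$\mathbb P(x_{l-1}\notin Z_{l-1},\ x_l\in Z_l)\le\beta D+\beta+\sum_{\text{unserved links of window }l}\sigma(x)\sigma(y).$$
The sum over $l$ is at most $2HD\beta+2HD^2(q+1)\delta_0=3\epsilon/16$. But $\mathbb P(x_n\in Z_n)\ge\epsilon/2$, which proves the claim.

By Lemma A.5, SCOUT moves from any point of $Z_{l-1}$ into $Z_l$ with probability at least $\xi_0p_{\rm rt}$. Routes are drawn afresh in each window. Removing the conditioning, we obtain
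$$\mathbb P^{P^*,\rho}(s_h\in U)\ge\frac1H\,(T^{-m}p_{\rm cor})^{q+1}(\xi_0p_{\rm rt})^{\lceil H/w\rceil}.$$
The parameters satisfy $q=O(\iota)$, $m+M=O(w\iota)$ and $\ln K'=O(b\iota)$. Both $\ln(1/\zeta)$ and $\ln(1/(\xi_0p_{\rm rt}))$ are $O(\iota^2)$. Hence
$$\ln C=O\big(bw\iota^4+(H/w)\iota^2\big).$$
When $\Gamma=\sqrt{bH}$ we have $b\le H$, so $w\le2\sqrt{H/b}$ and $\ln C=O(\Gamma\iota^4)$.

### A.5 The two elementary cases

*The case $\Gamma=T$.* Set $\xi_0=\epsilon/(8dH)$. Draw $h$ uniformly, and draw $\hat c$ uniformly from the grid with denominator $\lceil T/\xi_0\rceil$. The laws of $s_h$ under deterministic Markov policies in $P^{\hat c}$ span at most $d$ dimensions. Follow a uniformly random policy from a barycentric spanner of these laws.

With probability $\exp(-O(T\iota))$, the step is correct and $\mathrm{TV}(\hat c,c)\le\xi_0$. Trajectory laws under $P^{\hat c}$ and $P^*$ then differ by at most $\epsilon/(4d)$. So the policy reaches $U$ with probability at least $3\epsilon/(4d)$ in $P^{\hat c}$, and at least $\epsilon/(2d)$ in $P^*$.

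*The case $\Gamma=H$.* Set $\xi_0=\epsilon/(4dH)$ and probe at every step. Let $U_h=U$. Let $U_j$ contain the states where some action enters $U_{j+1}$ with $P$-probability at least $\epsilon/(2H)$.

If $s_1\notin U_1$, every policy reaches $U$ with $P$-probability below $\epsilon/2$, which is impossible. From $U_j$, a probe enters $U_{j+1}$ with $P^*$-probability at least $\epsilon/(4dH)$. Thus $\ln C=O(H\iota)$. This completes the proof of Theorem 4.1. ∎

## B Proofs of Corollary 4.2 and Theorem 5.1

*Proof of Corollary 4.2.* For a unit vector $u$, let $U=\{s:\max_a\langle\phi_h(s,a),u\rangle^2\ge\epsilon\}$. Since $\|\phi_h\|_2\le1$, the assumed policy visits $U$ with probability at least $\epsilon$. So $\rho^+$ visits $U$ and probes at step $h$ with probability at least $1/(HC)$. On $U$, some spanner action has $|\langle\phi_h,u\rangle|\ge\sqrt\epsilon/d$, and the probe picks it with probability at least $1/d$. ∎

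*Proof of Theorem 5.1.* Take $\xi_0$ to be the smaller of $\chi/8$ and the tolerance of Theorem 4.1 at accuracy $\epsilon'$. Then some $c^\circ\in\mathcal N$ has $P^{c^\circ}$ within $\chi/4$ of $P^*$ at every $(h,s,a)$.

For a test at step $h$, condition on the pairs $(s_h,a_h)$ of all episodes. The terms of the test are then independent and have range $1$. Their means are at most $\chi/4$ if $c'=c^\circ$, and at least $3\chi/4$ if $c''=c^\circ$. By Hoeffding's inequality, each of these tests errs with probability at most $e^{-n_0\chi^2/8}$.

For $c'\in\mathcal N$, define
$$U_{h,c'}=\big\{s:\max_a\mathrm{TV}\big(P_h^{c'}(\cdot|s,a),P_h^{c^\circ}(\cdot|s,a)\big)>d\chi\big\}.$$
On this set, some spanner action has distance above $\chi$. Suppose the set is reachable in $P^*$ with probability at least $\epsilon'$. Then each episode is eligible for the test $(h,c',c^\circ)$ with probability at least $1/(dHC)$. By the Chernoff bound, the test is skipped with probability at most $e^{-n_0/4}$.

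Take a union bound over these at most $3H|\mathcal N|$ events. With probability at least $1-\delta$, the vector $c^\circ$ survives, and for every survivor $\hat c$ each set $U_{h,\hat c}$ is reachable with probability less than $\epsilon'$.

By Lemma D.3, the trajectory laws of any policy under $P^{\hat c}$ and $P^*$ then differ by at most $H(\epsilon'+d\chi+\chi/4)\le\epsilon/2$. All values differ by at most $\epsilon/2$, which gives $\epsilon$-optimality. Finally, $\ln|\mathcal N|=O(T\iota)$ gives the bound on $N$. ∎

## C Proofs of Theorem 5.2 and Proposition 5.3

Consider an MDP with an initial state *alive*, an absorbing state *dead*, and actions $a\in\{\pm1\}^k$. The episode begins with $J\ge2$ blocks of $1/\gamma$ steps each, where $\gamma k\le1$ and $J/\gamma\le H-1$.

The target has a secret $u\in\{\pm1\}^{J\times k}$. In block $j$, action $a$ kills with probability $\gamma\,|\{i:a_i\ne u_{j,i}\}|$. Nothing kills after the last block. The reward is $1$ for being alive at step $H$, so the optimal value is $1$.

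**Lemma C.1.** For uniform $u$, any policy chosen independently of $u$ survives the first $J'$ blocks with probability at most $0.69^{J'k}$. A successful non-adaptive learner needs $N\ge\frac14\,0.69^{-(J-1)k}$.

*Proof.* Fix the policy's internal randomness. While alive, it then plays a fixed action sequence. Let $f_{j,i}$ be the fraction of steps of block $j$ at which this sequence has $a_i\ne u_{j,i}$.

The survival probability is at most $\prod_{j\le J'}\prod_ie^{-f_{j,i}}$. Flipping $u_{j,i}$ replaces $f_{j,i}$ by $1-f_{j,i}$, and $e^{-f}+e^{-(1-f)}\le1+1/e<1.38$. Averaging over the independent bits proves the first claim.

For the second, pair each secret with the one obtained by flipping $u_{J,1}$. The two values of any policy sum to less than $1.38$, so no policy is $1/4$-optimal for both. On the event that no episode enters block $J$ alive, the data have the same law under both secrets. The average success probability is therefore at most $\frac12+N\cdot0.69^{(J-1)k}$. ∎

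All two-state sources below share features in $\mathbb R^{k+2}$, with basis $\mathbf e_0,\dots,\mathbf e_{k+1}$:
$$\phi(\text{alive},a)=(1,a,0)/\sqrt{k+1},\qquad\phi(\text{dead},a)=\mathbf e_{k+1}.$$
A step that kills exactly when $a_i\ne v$ has
$$\mu(\text{alive})=\tfrac{\sqrt{k+1}}2(\mathbf e_0+v\mathbf e_i),\qquad\mu(\text{dead})=\tfrac{\sqrt{k+1}}2(\mathbf e_0-v\mathbf e_i)+\mathbf e_{k+1}.$$
A step that never kills has $\mu(\text{alive})=\sqrt{k+1}\,\mathbf e_0$ and $\mu(\text{dead})=\mathbf e_{k+1}$. These embeddings also meet the norm bounds of Cheng et al. (2022).

*Proof of Theorem 5.2.* Let source $(j,i,v)$ kill exactly when the step lies in block $j$ and $a_i\ne v$. The uniform mixture of the sources $(j,i,u_{j,i})$ is the target above, with $\gamma=1/(Jk)$. Choose
$$k=\Big\lfloor\min\Big\{d-2,\ \log_2K,\ \frac T4,\ \frac{H-1}4\Big\}\Big\rfloor,\qquad J=\Big\lfloor\min\Big\{\frac T{2k},\sqrt{\frac{H-1}k}\Big\}\Big\rfloor .$$
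Then $k\ge1$, $J\ge2$, $2Jk\le T$ and $J^2k\le H-1$. Pad the instance with duplicate actions, duplicate sources and zero coordinates.

Since $k=\Omega(\min\{b,T,H\})$,
$$(J-1)k\ge\tfrac13\min\big\{T/2,\sqrt{(H-1)k}\big\}=\Omega(\Gamma).$$
Lemma C.1 gives both claims. For the claim about covers, take $U=\{\text{alive}\}$ at step $H$. ∎

*Proof of Proposition 5.3.* We realize the instance of Lemma C.1 in each setting.

1. Take $k=1$, $\gamma=1$ and $J=H-1$. For $v=\pm1$, let source $v$ kill at every step exactly when $a\ne v$. At step $j$, put all weight on source $u_j$.

2. Use the construction of Theorem 5.2 with $J=2$ and $k=\lfloor(H-1)/6\rfloor$. Before each block, insert $k$ safe steps that record $k$ binary actions in the state. Throughout the block, the recorded vector plays the role of $a$. This uses $6k$ steps and $4k$ sources. A deterministic policy still plays a fixed action sequence while alive, so the proof of Lemma C.1 applies unchanged.

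3. Take $k=1$. Let $J$ be the largest power of $4$ with $J^{3/2}\le H-1$, and set $\gamma=J^{-1/2}$. Let $\psi_1,\dots,\psi_J$ be the rows of a $J\times J$ Hadamard matrix. For each $v\in\{\pm\psi_i\}$, include a source that kills in block $j$ exactly when $a\ne v_j$. Add one source that never kills.

   Write $u=\sum_i\hat u_i\psi_i$. Then $\sum_i\hat u_i^2=1$, so $\sum_i|\hat u_i|\le\sqrt J$. Give source $\pm\psi_i$ the weight $\frac\gamma2(\frac1J\pm\hat u_i)$, and give the safe source the weight $1-\gamma$.

   The weights sum to $1$, and their absolute values sum to at most $\gamma(1+\sqrt J)+1-\gamma=2$. The killing probability in block $j$ is $\gamma(1-au_j)/2$, as required. There are $2J+1\le H$ sources, and $J=\Omega(H^{2/3})$. ∎

## D Auxiliary Lemmas

**Lemma D.1** (Awerbuch and Kleinberg, 2008). Every finite set of vectors spanning at most $d$ dimensions has a *barycentric spanner*. This is a subset of at most $d$ members, of which every member of the set is a linear combination with coefficients in $[-1,1]$.

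In particular, the maximum of any seminorm over the set is at most its sum over the spanner.

**Lemma D.2.** The measure $\sigma$ has mass at most $dT$ at each step, and the action sets $\mathcal A(z)$ of Section 4.1 exist.

*Proof.* Let $(s_i,a_i)$ index a spanner of all features at step $j$. Then $P^t_j(s'|s,a)\le\sum_iP^t_j(s'|s_i,a_i)$. Summing the right side over $t$ and $s'$ proves the first claim.

For the second, let $\eta=\epsilon/(4H)$ and express the features at $z$ in spanner coordinates. Partition $[-1,1]^d$ into at most $(3d/\eta)^d$ cubes of side at most $\eta/d$, and keep one action from each occupied cube. Under any mixture, two actions in one cube have next-state laws within $\eta$ in $\ell_1$. ∎

**Lemma D.3** (Simulation lemma). For kernels $P,P'$, any policy and any starting point, the TV distance between the two trajectory laws is at most $\sum_j\mathbb E^{P}\big[\mathrm{TV}\big(P_j(\cdot|s_j,a_j),P'_j(\cdot|s_j,a_j)\big)\big]$.

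*Proof.* Couple the transitions maximally while the two histories agree, and sum over the first step at which they separate. ∎
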